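# On the Cost of Bounding or Changing the Period of a Non-Stationary Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a $\gamma$-discounted Markov Decision Process with horizon $H=\frac1{1-\gamma}$, solved by Dynamic Programming with an error $\epsilon$ per iteration. Scherrer and Lesner obtained the asymptotic loss $\frac{2\gamma\epsilon}{(1-\gamma)(1-\gamma^m)}$ by looping over the last $m$ greedy policies, and $\frac{2\gamma\epsilon}{1-\gamma}$ by letting the period grow. We first prove that the former is exactly optimal in two wide classes of algorithms, even when the loop is replaced by the best possible switching among $m$ policies. We then compute the exact worst-case loss of non-stationary Policy Iteration, at every iteration, for every sequence of periods that rises by at most one at a time. The growing-period algorithm turns out to amplify both its errors and its initial loss by a factor $\exp(\frac{\pi^2}{6}H+O(\ln H))$, more than $10^{63}$ when $\gamma=0.99$. Without making any error, it can turn an exponentially near-optimal policy into one with the largest possible loss. Doubling the period removes this instability.

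## 1 Introduction

Let $\pi_{k,m}$ be the policy that plays the stationary policies $\pi_k,\pi_{k-1},\dots,\pi_{k-m+1}$ in turn, and then repeats. Given periods $m_1,m_2,\dots$ with $m_{k+1}\le m_k+1$, non-stationary Approximate Policy Iteration (API) is the scheme
$$\sigma_k=\pi_{k,m_k},\qquad \pi_{k+1}\in\mathcal G(v_{\sigma_k}+\epsilon_k).\tag{1}$$
Here $v_\sigma$ is the value of $\sigma$, $\mathcal G(v)$ is the set of greedy policies for $v$, the errors satisfy $\|\epsilon_k\|_\infty\le\epsilon$, and the initial policies $\pi_1,\dots,\pi_{2-m_1}$ are arbitrary. Standard API has $m_k=1$. Write
$$\ell(\sigma)=\|v_*-v_\sigma\|_\infty,\qquad H=\frac1{1-\gamma},\qquad B_m=\frac{2\gamma\epsilon}{(1-\gamma)(1-\gamma^m)},$$
and let $V_{\max}$ be the usual bound on values. Our starting point is the following result.

**Theorem 1** (Scherrer and Lesner [9]). *With a fixed period $m_k=m$,*
$$\ell(\sigma_k)\le\gamma^{k-1}\ell(\sigma_1)+(1-\gamma^{k-1})B_m .$$
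*The greedy policies of Approximate Value Iteration (AVI) also satisfy $\limsup_k\ell(\pi_{k,m})\le B_m$. With the growing period $m_k=k$,*
$$\ell(\sigma_k)\le\gamma^{k-1}\ell(\sigma_1)+2(\gamma-\gamma^k)H\epsilon+2(k-1)\gamma^kV_{\max}.$$

Thus about $H$ policies reduce the classical loss $B_1=2\gamma H^2\epsilon$ to $O(H\epsilon)$. The idea remains in use [13], but its memory cost has been blamed for its limited adoption [12]. Lesner and Scherrer [5] showed that $B_m$ is tight for this particular loop, along runs of non-stationary Modified Policy Iteration. Two questions remain. Could another algorithm make better use of $m$ policies? And is the $V_{\max}$ term for the growing period, which [9] regards as unsatisfactory, an artifact of the proof?

Sections 3 and 4 address the first question. We show that $B_m$ is optimal, constant included, among algorithms that evaluate arbitrary deterministic sequences of past policies. It is also optimal among those that evaluate averages, maxima or other combinations of sequences of their last $m$ policies. Section 5 answers the second question with an exact formula for the worst case of (1). By that formula, any bound for the growing period that is linear in $\epsilon$ and $\ell(\sigma_1)$ and free of $V_{\max}$ needs coefficients exponential in $H$.

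## 2 Background

We consider MDPs with a countable state space, finitely many actions, and rewards in $[-R_{\max},R_{\max}]$, and we set $V_{\max}=HR_{\max}$. For a stationary deterministic policy $\pi$, let $T_\pi v=r_\pi+\gamma P_\pi v$. Let $Tv=\max_\pi T_\pi v$, with fixed point $v_*$, and let $\mathcal G(v)=\{\pi:T_\pi v=Tv\}$. With $\delta=2\gamma\epsilon$, we have
$$\pi\in\mathcal G(v+e),\ \|e\|_\infty\le\epsilon\quad\Longrightarrow\quad T_\pi v\ge Tv-\delta.\tag{2}$$

A *schedule* $\sigma$ is an infinite sequence of stationary policies, one for each time step. The schedule $\pi\sigma$ plays $\pi$ once and then follows $\sigma$, so its value is $T_\pi v_\sigma$. A *controller* over a set of stationary policies is any policy, possibly randomized and history-dependent, that always takes an action proposed in the current state by a member of the set. Every loss is at most $2V_{\max}$. We write $\bar a$ for the policy that takes action $a$ in all states.

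A *run* of an algorithm consists of an initialization, errors of norm at most $\epsilon$, and a choice among the greedy policies at each iteration. Theorem 1 holds for all runs. As in [2, 5, 9], a lower bound exhibits an MDP and a run.

## 3 Optimality of $B_m$ for outputs made of $m$ policies

We first let the algorithm store as much as it likes, and bound only the size of its output. Consider algorithms of the form
$$\pi_{k+1}\in\mathcal G(T_{\pi_{j_k}}w_k+\epsilon_k),\tag{3}$$
where the index $j_k\le k$ and the function $w_k$ are chosen in any way, even with full knowledge of the MDP. This covers AVI, Modified and $\lambda$-Policy Iteration, and the evaluation of any schedule of past policies.

**Theorem 2.** *For every $m\ge1$ there is a deterministic MDP with $m+1$ states on which every algorithm of the form (3) has a run with the following property. Every controller over at most $m$ policies of the run has loss at least $B_m$.*

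Thus nothing is gained by subsampling the run, reordering the loop, or switching according to the state. For $m=1$, two states suffice to attain the classical bound $2\gamma H^2\epsilon$ at every iteration. The following example proves the theorem.

**Example 1.** States and actions are the elements of $\mathbb Z_{m+1}$, and action $a$ leads to state $a$. In state $s$, action $s-1$ has reward $0$ and every other action has reward $-K$, where $K=H\delta$. Hence $v_*=0$.

For each $a$, the policy $\bar a$ is greedy for $f_a=(K+2\epsilon)\mathbf 1_{\{a\}}$. Indeed, action $a$ has value at least $-K+\gamma(K+2\epsilon)=0$, and the others have value at most $0$.

We initialize with policies of the form $\bar a$, or with the value $f_0$. For any function $w$,
$$T_{\bar b}w=\gamma w(b)-K+K\mathbf 1_{\{b+1\}} .$$
Adding the error $+\epsilon$ at $b+1$ and $-\epsilon$ elsewhere gives $f_{b+1}$ plus a constant. By induction, there is a run in which all policies are of the form $\bar a$.

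A controller over at most $m$ of them never takes some action $c$. Started in state $c+1$, it pays $K$ at time $0$. For each $j\ge0$ it also pays at one of the times $jm+1,\dots,(j+1)m$, since otherwise its $m+1$ actions at times $jm,\dots,(j+1)m$ would be distinct. Every trajectory therefore costs at least $K\sum_{j\ge0}\gamma^{jm}=B_m$. ∎

## 4 Optimality of $B_m$ for evaluations based on the last $m$ policies

Example 1 uses the fact that each evaluated function begins with one definite policy. One might hope to escape it by mixing policies, as conservative methods do [4], or by taking the maximum of their values [1]. We now show that this fails for algorithms that, like fixed-period API, retain their last $m$ policies.

Let $W_k$ be the set of all schedules made of $\pi_k,\dots,\pi_{k-m+1}$. Consider algorithms of the form
$$v_k(s)=\Psi_k\big((v_\sigma(s))_{\sigma\in W_k}\big),\qquad\pi_{k+1}\in\mathcal G(v_k+\epsilon_k).\tag{4}$$
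Here $\Psi_k$ is any real functional, possibly chosen with knowledge of the MDP and of the past, such that for all real $c$,
$$x\le y+c\quad\Longrightarrow\quad\Psi_k(x)\le\Psi_k(y)+c.\tag{5}$$
Averages, suprema, infima, medians, soft maxima and their compositions satisfy (5). In particular, $v_k$ may be the value of a stochastic mixture of the $m$ policies with state-independent weights, since this is an average over random schedules.

**Theorem 3.** *For every $m\ge1$ there is a deterministic MDP with $2m+1$ actions and bounded rewards on which every algorithm of the form (4) has a run with the following properties.*

1. *For all $k$, every controller over $\pi_k,\dots,\pi_{k-m+1}$ has loss at least $B_m$.*
2. *Every controller over all the policies of the run has loss at least $\delta+\gamma B_m$.*

Both constants are optimal. By Theorem 1 and (2), fixed-period API achieves them asymptotically, with the outputs $\sigma_k$ and $\pi_{k+1}\sigma_k$ respectively.

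The proof uses a cost on action sequences under which an action looks almost free when followed by its $m$ predecessors, although it is very expensive on its own. The action set is $\mathcal A=\mathbb Z_{2m}\cup\{\star\}$. For $a\in\mathbb Z_{2m}$ and $b\in\mathcal A$, let $\chi(a,b)=j$ if $b=a-j$ with $1\le j\le m$, and $\chi(a,b)=0$ otherwise. For a sequence $w=w_0w_1\cdots$ of actions, define
$$c_t(w)=\max_{i\le t,\ w_i\ne\star}\left\lceil\frac{t-i+m-\chi(w_i,w_t)}{m}\right\rceil,\qquad F(w)=\sum_{t\ge0}\gamma^tc_t(w),$$
where an empty maximum is $0$. Since $0\le\chi\le m$,
$$\text{the term of index $i$ equals }\lceil (t-i)/m\rceil\text{ or }\lceil (t-i)/m\rceil+1.\tag{6}$$

**Lemma 1.** *Let $x$ be a sequence of $n$ actions, $a\in\mathbb Z_{2m}$ and $b\in\mathcal A$. Let $u$ be an infinite sequence with entries in $\{a-1,\dots,a-m\}$. Then*
$$F(xau)\le F(xbu)+\gamma^n .$$

*Proof of Lemma 1.* For $t<n$, the two sequences have the same $c_t$. For $t=n$, the terms of index $i<n$ differ by at most $1$ by (6), and the term of index $n$ of $xau$ equals $1$. Hence $c_n(xau)\le c_n(xbu)+1$.

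Let $t>n$ and $w=xau$. Write $w_t=a-j$ and $w_{n+1}=a-j'$, with $1\le j,j'\le m$. Then $\chi(w_n,w_t)=j$. Because we work modulo $2m$,
$$\chi(w_{n+1},w_t)=\max(j-j',0)\le j-1 .$$
So the term of index $n+1$ is at least the term of index $n$, and the latter can be dropped from the maximum. All other terms also appear in $c_t(xbu)$. Thus $c_t(xau)\le c_t(xbu)$, and summing over $t$ proves the lemma. ∎

It remains to realize $F$ as the cost of an MDP.

*Proof of Theorem 3.* The states are the finite sequences of actions, and action $b$ leads from $x$ to $xb$. Along a sequence $w$, let $t_0$ be the time of the first action other than $\star$. The reward at time $t$ is $0$ before $t_0$. From $t_0$ on, it is
$$-\delta\Big(c_t(w)-\lceil (t-t_0)/m\rceil+\mathbf 1[t=t_0]\sum_{j\ge0}\gamma^j\lceil j/m\rceil\Big).$$
This depends only on $w_0,\dots,w_t$, and it is bounded by (6). The last two terms cancel in the discounted sum, so the return of $w$ from the empty state is $-\delta F(w)$. The optimal value of that state is $0$, obtained by always playing $\star$.

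We show by induction that there is a run in which $\pi_k$ takes action $k\bmod 2m$ in all states. Choose the initial policies in this way, and let $a=(k+1)\bmod 2m$. A schedule $\sigma\in W_k$ plays the same sequence $u$ from every state, with entries in $\{a-1,\dots,a-m\}$. By Lemma 1, for every state $x$ and action $b$,
$$r(x,b)+\gamma v_\sigma(xb)\le r(x,a)+\gamma v_\sigma(xa)+\delta .$$
This has the form $v_\sigma(xb)\le v_\sigma(xa)+c$ with $c$ independent of $\sigma$. By (5), it also holds with $v_k$ in place of $v_\sigma$. Let $\epsilon_k$ be $+\epsilon$ on the states that end with $a$, and $-\epsilon$ elsewhere. This favors $a$ by $\delta$ over every other action, so $\bar a\in\mathcal G(v_k+\epsilon_k)$.

A controller over the last $m$ policies plays within $m$ consecutive residues. Hence $\chi(w_0,w_t)\le m-1$ for all $t$, and each of its trajectories from the empty state satisfies
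$$\delta F(w)\ge\delta\sum_{t\ge0}\gamma^t\Big\lceil\frac{t+1}m\Big\rceil=\delta\sum_{j\ge0}\sum_{t\ge jm}\gamma^t=B_m .$$
A controller over all the policies of the run still has $w_0\neq\star$. Then $c_0=1$ and $c_t\ge\lceil t/m\rceil$, which gives $\delta F(w)\ge\delta+\gamma B_m$. ∎

**The two classes cannot be merged.** Theorem 2 lets the algorithm choose which policies to keep, and Theorem 3 lets it combine their values. With both freedoms, two stored policies already beat $B_2\sim H^2\epsilon$. The following scheme combines the surrogate problem behind $\kappa$-greedy policies [3] with a maximum of values [1].

Let $\epsilon>0$ and $\kappa=1-H^{-1/2}$. Keep an anchor policy $z$ and a working policy $y$. The average $w_y=(1-\kappa)\sum_{j\ge0}\kappa^jT_y^jv_z$ is the value of $y$ in the MDP with rewards $\kappa r+(1-\kappa)v_z$ and discount $\kappa\gamma$. That MDP has the same greedy operator $\mathcal G$. Its optimal value $w_*=\kappa Tw_*+(1-\kappa)v_z$ satisfies $\|v_*-w_*\|_\infty\le\xi\,\ell(z)$, where $\xi=\frac{1-\kappa}{1-\kappa\gamma}$. By Theorem 1, enough standard API steps on $y$ give $w_y\ge w_*-3H\epsilon$.

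Now let $v=\max(w_y,v_z)$. We have $v_z\le Tv_z\le Tv$ and $w_y=\kappa T_yw_y+(1-\kappa)v_z\le Tv$, so $v\le Tv$. By (2), a new anchor $z'\in\mathcal G(v+e)$ satisfies $T_{z'}v\ge v-\delta$, and hence $v_{z'}\ge v-H\delta$. Therefore $\ell(z')\le\xi\,\ell(z)+5H\epsilon$. Repeating this gives an asymptotic loss of at most $5H\epsilon/(1-\xi)=O(H^{3/2}\epsilon)$ as $\gamma\to1$.

## 5 API with a non-stationary policy of varying period

We return to (1). Call iteration $k\ge2$ *aligned* if $m_{k-1}$ divides $m_k$. Since $m_k\le m_{k-1}+1$, this means that $m_k=m_{k-1}$ or $m_{k-1}=1$. Given $L_1\in[0,2V_{\max}]$, define
$$\hat L_k=\begin{cases}\gamma L_{k-1}+\dfrac{\delta}{1-\gamma^{m_k}}&\text{if $k$ is aligned,}\\[3mm]\dfrac{\gamma L_{k-1}+\delta}{1-\gamma^{m_k}}&\text{otherwise,}\end{cases}\qquad L_k=\min(\hat L_k,2V_{\max}).\tag{7}$$

**Theorem 4.** *Fix $\gamma$, $\epsilon\ge0$, $R_{\max}$, $L_1$ and the periods. Every run of (1) with $\ell(\sigma_1)\le L_1$ satisfies $\ell(\sigma_k)\le L_k$ for all $k$. There is an MDP with two actions, and a run on it, such that $\ell(\sigma_k)=L_k$ for all $k$.*

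For a fixed period, and below the cap $2V_{\max}$, this is the first bound of Theorem 1, which is therefore tight in both its terms simultaneously. The new phenomenon is in the second line of (7): an unaligned iteration divides the whole accumulated loss by $1-\gamma^{m_k}$.

The upper bound rests on the following lemma, whose second statement is the rotation argument of [9].

**Lemma 2.** *Let $\sigma$ be a schedule, and let $\pi\in\mathcal G(v_\sigma+e)$ with $\|e\|_\infty\le\epsilon$. Let $\sigma'$ repeat the first $n$ terms of $\pi\sigma$ forever. Then*
$$\ell(\sigma')\le\frac{\gamma\ell(\sigma)+\delta}{1-\gamma^n}.$$
*If $\sigma$ is $n$-periodic, then $\ell(\sigma')\le\gamma\ell(\sigma)+\frac\delta{1-\gamma^n}$.*

*Proof of Lemma 2.* Let $v=v_{\pi\sigma}$. By (2),
$$v\ge Tv_\sigma-\delta\ge v_*-\gamma\ell(\sigma)-\delta.$$
Let $U$ be the composition of the first $n$ Bellman operators of $\pi\sigma$, and let $\tau$ be the rest of that schedule. Then $v=Uv_\tau$, and $v_{\sigma'}$ is the fixed point of $U$. If $v_\tau\le v+c$, then $Uv\ge v-\gamma^nc$. Iterating gives $v_{\sigma'}\ge v-\frac{\gamma^nc}{1-\gamma^n}$, and so
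$$\ell(\sigma')\le\gamma\ell(\sigma)+\delta+\frac{\gamma^nc}{1-\gamma^n}.$$
Since $v_\tau\le v_*$, we can always take $c=\gamma\ell(\sigma)+\delta$. If $\sigma$ is $n$-periodic, then $\tau=\pi'\sigma$ for a stationary policy $\pi'$. In that case $v_\tau\le Tv_\sigma\le v+\delta$, and we can take $c=\delta$. ∎

*Proof of Theorem 4.* Since $m_{k+1}\le m_k+1$, the schedule $\sigma_{k+1}$ repeats the first $m_{k+1}$ terms of $\pi_{k+1}\sigma_k$. The upper bound follows from Lemma 2 by induction. We turn to the lower bound.

*The MDP.* The main states are $0,1,2,\dots$, and state $0$ is absorbing. Set $p_1=1$ and $p_i=L_i/\hat L_i$ for $i\geq 2$, with $0/0=1$. Each state $i\ge1$ offers two actions:

- *move* leads to $i-1$ with probability $p_i$, and to $0$ otherwise;
- *loop* starts a circuit of $m_i$ steps that returns to $i$, through $m_i-1$ private states in which the two actions coincide.

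Each step of circuit $i$ costs $(1-\gamma)L_i$, and all other steps cost nothing. The reward is $R_{\max}$ minus the cost, so it lies in $[-R_{\max},R_{\max}]$. The optimal cost from every main state is $0$, and one turn of circuit $i$ has discounted cost $(1-\gamma^{m_i})L_i$.

For $k\ge1$, let $\pi_k$ loop in state $k$ and move elsewhere. For $k\le0$, let it always move. Let $\epsilon_k$ be $+\epsilon$ at the state reached in one step by looping at $k+1$, and $-\epsilon$ elsewhere. We will check that this is a run.

*The cost of $\sigma_k$.* Fix $k\geq 1$. Let $J(i,t)$ be the expected cost-to-go of $\sigma_k$ when it is in state $i$ at time $t$. At that time it uses the policy of index $k-(t\bmod m_k)$. For $i\ge k$, put $\lambda_i=L_k\prod_{j=k+1}^i(\gamma p_j)$. We claim that
$$J(i,0)=0\quad(i<k),\qquad J(i,t)=\lambda_i\,\mathbf 1[m_k\mid t+i-k]\quad(i\ge k).\tag{8}$$
Start from $i<k$ at time $0$. Until absorption, the state at time $t$ is $i-t$ and the policy in use has index at least $k-t$. So no circuit is entered.

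Next, suppose the process is in state $k$ at time $t$. If $m_k\mid t$, it repeats circuit $k$ forever, at cost $L_k$. Otherwise it never loops, because looping in state $k-j$ at time $t+j$ requires $(t+j)\bmod m_k=j$, which forces $m_k\mid t$.

Finally, $\sigma_k$ always moves in the states $i>k$, so $J(i,t)=\gamma p_iJ(i-1,t+1)$ there. This proves (8).

*The greedy step.* Let $q^{\rm move}(i)$ and $q^{\rm loop}(i)$ be the costs of taking one action in state $i$ and then starting $\sigma_k$. The error $\epsilon_k$ favors *loop* by $\delta$ in state $k+1$, and does not favor it in any other main state. It therefore suffices to show that $q^{\rm loop}(k+1)\le q^{\rm move}(k+1)+\delta$, and that $q^{\rm loop}(i)\ge q^{\rm move}(i)$ for $i\ne k+1$.

For $i\le k$, (8) gives $q^{\rm move}(i)=0$, which is enough. For $i>k$, it gives
$$\begin{aligned}q^{\rm move}(i)&=\lambda_i\mathbf 1[m_k\mid i-1-k],\\ q^{\rm loop}(i)&=(1-\gamma^{m_i})L_i+\gamma^{m_i}\lambda_i\mathbf 1[m_k\mid m_i+i-1-k].\end{aligned}$$
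For $i=k+1$, both cases of (7) yield
$$q^{\rm loop}(k+1)=p_{k+1}(\gamma L_k+\delta)\le q^{\rm move}(k+1)+\delta.$$

Let $i>k+1$. By (7), $L_j\ge\gamma p_jL_{j-1}$ for all $j\geq2$, with an extra factor $1/(1-\gamma^{m_j})$ when $j$ is unaligned. In particular $L_i\ge\lambda_i$. If $m_k\mid m_i$, the two indicators agree, and so $q^{\rm loop}(i)\ge q^{\rm move}(i)$. Otherwise some iteration among $k+1,\dots,i$ is unaligned. Let $j$ be the last one. Then $m_j\mid m_i$, and
$$q^{\rm loop}(i)\ge(1-\gamma^{m_i})L_i\ge(1-\gamma^{m_j})L_i\ge\lambda_i\ge q^{\rm move}(i).$$
Hence $\pi_{k+1}\in\mathcal G(v_{\sigma_k}+\epsilon_k)$.

*The loss.* By (8), $\ell(\sigma_k)\ge J(k,0)=L_k$. For $k=1$, (8) also bounds the cost-to-go by $L_1$ in every main state at every time. From a private state, all policies agree until the circuit ends. Thus $\ell(\sigma_1)=L_1$, and the upper bound gives equality for all $k$. ∎

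**The growing period.** Take $m_k=k$. Every iteration $k\ge3$ is then unaligned, with multiplier $\rho_k=\gamma/(1-\gamma^k)$. Let $k_0\sim H\ln H$ be the largest integer such that $\gamma^{k_0}\ge1-\gamma$. Then $\rho_k\ge1$ exactly when $k\le k_0$. Put
$$A_\gamma=\gamma\prod_{j=3}^{k_0}\rho_j=\gamma^{k_0-1}\prod_{j=3}^{k_0}\frac1{1-\gamma^j}.$$
The last product is a truncation of Euler's generating function for integer partitions.

**Corollary 1.** *Let $m_k=k$ and $\gamma\ge0.8$. Then $\ln A_\gamma=\frac{\pi^2}6H+O(\ln H)$, and the following hold.*

1. *For $\epsilon=0$, the largest possible ratio $\ell(\sigma_k)/\ell(\sigma_1)$ is exactly $A_\gamma$. On a deterministic MDP with $O(H^2\ln^2H)$ states, the loss rises from $2V_{\max}/A_\gamma$ to $2V_{\max}$.*
2. *From an optimal initial policy, the loss can be as large as $\min(2V_{\max},HA_\gamma\epsilon)$, and it is always $O(k_0HA_\gamma\epsilon)$.*
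3. *For $\epsilon=0$ and an arbitrary initial policy, the worst-case loss is $2V_{\max}$ for $3\le k\le k_0$. For $k\ge k_0$, it lies between $2\gamma H\gamma^kV_{\max}$ and $7H\gamma^kV_{\max}$.*
4. *The worst-case loss tends to $\min(2V_{\max},2\gamma H\epsilon)$ as $k\to\infty$.*

For $\gamma=0.99$, one finds $k_0=458$ and $A_\gamma>10^{63}$. In comparison, exact Policy Iteration never increases the loss, and standard API started from an optimal policy never exceeds $2\gamma H^2\epsilon$. Item 3 shows that, without errors, the factor $k-1$ in the $V_{\max}$ term of Theorem 1 can be replaced by $O(H)$ and, for large $k$, by nothing smaller. Item 4 confirms for this algorithm the asymptotic tightness conjectured in [9].

*Proof of Corollary 1.* By the definition of $k_0$, we have $1-\gamma^j>\gamma$ for $j>k_0$. Hence
$$\gamma H<\gamma^{-k_0}\le H,\qquad 0\le\sum_{j>k_0}\ln\frac1{1-\gamma^j}\le\sum_{j>k_0}\frac{\gamma^j}{\gamma}\le\frac1\gamma.\tag{9}$$
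Let $\eta=\ln(1/\gamma)$, so that $1/\eta=H+O(1)$. The function $f(x)=-\ln(1-e^{-x})$ is decreasing, and therefore
$$\frac1\eta\int_{3\eta}^\infty f\le\sum_{j\ge3}f(j\eta)\le\frac1\eta\int_0^\infty f .$$
We have $\int_0^\infty f=\sum_{n\ge1}n^{-2}=\pi^2/6$ and $\int_0^{3\eta}f=O(\eta\ln H)$. Together with (9), this gives the estimate of $\ln A_\gamma$.

For item 1, the uncapped recursion gives $L_k=\gamma L_1\prod_{j=3}^k\rho_j$ for $k\ge2$. Since $\gamma\rho_3\ge1$, the sequence is largest at $k_0$, where it equals $A_\gamma L_1$. With $L_1=2V_{\max}/A_\gamma$, all the $p_i$ equal $1$. Deleting the states above $k_0$ and their circuits leaves a deterministic MDP with $1+k_0(k_0+1)/2$ states, on which $\pi_1,\dots,\pi_{k_0}$ are generated as before.

For item 2, take $L_1=0$. Then $\hat L_2=2\epsilon\rho_2\ge\gamma H\epsilon$. As $\rho_3,\dots,\rho_{k_0}\ge1$, we get $L_{k_0}\ge\min(2V_{\max},HA_\gamma\epsilon)$. Conversely, $L_k\le2\epsilon\sum_{i=2}^k\prod_{j=i}^k\rho_j$. Each product is at most $HA_\gamma$, and by (9) those with $i>k_0$ sum to $O(H)$.

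For item 3, take $L_1=2V_{\max}$. Then $L_k=2V_{\max}$ for $3\le k\le k_0$, and $L_k=2V_{\max}\prod_{j=k_0+1}^k\rho_j$ afterwards. The bounds follow from (9) and $2e^{1/\gamma}\le7$.

For item 4, the maps $L_{k-1}\mapsto L_k$ converge uniformly on $[0,2V_{\max}]$ to the contraction $x\mapsto\min(2V_{\max},\gamma x+\delta)$. So $L_k$ tends to its fixed point. ∎

**Other sequences of periods.** Growing more slowly is an expensive remedy. If $m_1=1$ and $m_k\ge H$, each period $3\le j\le H$ has been entered at an unaligned iteration. Since $1-\gamma^j\le j/H$, Theorem 4 with $\epsilon=0$ and a small $L_1>0$ gives a run with
$$\frac{\ell(\sigma_k)}{\ell(\sigma_1)}\ge\gamma^{k-1}\prod_{3\le j\le H}\frac Hj=\gamma^{k}e^{H-O(\ln H)}.$$
Keeping this ratio polynomial in $H$ requires $k\ge(1-o(1))H^2$ iterations, whatever the sequence of periods.

Bounded periods are not safe either. With the periods $1,2,1,2,\dots$ and $\epsilon=0$, two uncapped iterations multiply $L_k$ by $\gamma^2/(1-\gamma)$. The loss of this exact algorithm thus tends to zero on all MDPs and runs if and only if $\gamma<\frac{\sqrt5-1}2$.

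Lemma 2 also gives a repair. Start from a stationary $\sigma_1$, and let $\sigma_{k+1}$ repeat the first $2^k$ terms of $\pi_{k+1}\sigma_k$. The schedule $\sigma_k$ still involves only $k$ policies, and it is $2^k$-periodic. Since $\frac1{1-\gamma^n}\le1+\frac Hn$, we obtain $\ell(\sigma_{k+1})\le\gamma\ell(\sigma_k)+\delta(1+2^{-k}H)$. Consequently
$$\ell(\sigma_k)\le\gamma^{k-1}\ell(\sigma_1)+4\gamma H\epsilon\quad\text{for all }k,\qquad\limsup_{k\to\infty}\ell(\sigma_k)\le2\gamma H\epsilon .$$

## 6 Discussion, conclusion and future work

We have shown that the trade-off $B_m$ between memory and accuracy cannot be improved within either of the classes (3) and (4). We have also determined the worst case of (1) exactly. The growing-period algorithm has the best limit in Theorem 1, but it can lose all the quality of a warm start before getting there. Lemma 2 rules this out when each period divides the next.

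The MDP of Theorem 4 descends from the chain of Bertsekas and Tsitsiklis [2, Example 6.4], which was adapted to AVI in [9] and to state aggregation by Russo [6]. Trapping a periodic policy in a cycle whose length equals its period is an idea of Lesner and Scherrer [5], which is the closest earlier work. Their example has a fixed period and starts from the optimal value. Scherrer [7] accounts for the initial error in the case of stationary AVI. All these lower bounds follow prescribed update rules and are at most quadratic in $H$.

Williams and Baird [11] found other failures of exact Policy Iteration, caused by asynchronous updates. Scherrer [8] derived PSDP$_\infty$ as a simplification of the growing-period algorithm, by evaluating a single turn of the loop. Corollary 1 shows that the later turns can be very harmful during the first $H\ln H$ iterations. Weisz et al. [10] obtain a stationary policy with loss $O(H\epsilon)$ by deciding state by state whether to accept each greedy update. Their algorithm lies outside (3) and (4), and it also pays a factor of about $H$ in memory.

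Theorems 2 and 3 restrict the form of the algorithm, and the end of Section 4 shows that some such restriction is necessary. They also use adversarial initializations and a number of actions that grows with $m$. We do not know whether their exact constants persist with two actions. It would also be useful to know how few states suffice for the amplification of Corollary 1, and how much of it remains when the errors come from a fixed regression method.
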